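\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25truemm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tes}{\hat{\theta}_{n}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact moment asymptotics in regularized estimation\\ under mixed rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mixed-rates asymptotics, large deviation inequalities may control an $M$-estimator only at an auxiliary rate, slower than the true rate of some components. We determine the asymptotic form of all moments, without a locally quadratic structure. For a smooth contrast identified at some finite order, with an arbitrarily degenerate Hessian and a subanalytic penalty, the $p$-th absolute moment of a component is either smaller than every power of $n$ or equivalent to $Cn^{-\lambda(p)}(\log n)^{m}$. The exponent $\lambda$ is concave and piecewise linear with rational coefficients. Moments converge at the true rate if and only if their order lies below the first breakpoint of $\lambda$, which can be arbitrarily small. For the bias term of AIC, in contrast, no such breakdown can occur. An application is given to an Ornstein--Uhlenbeck process observed at high frequency.
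\end{abstract}

\section{Introduction}

We study the moments of regularized $M$-estimators whose components may converge at different, non-standard rates. To explain the problem, let $\tes$ minimize a random function $\HH_n$ over $\Theta\subset\R^k$, and let $Y_n$ be one component of the error $\tes-\theta_0$. Suppose that $n^rY_n$ has a non-trivial limit law. Bias, mean squared error and information criteria are expectations, and one would like to read them off from this law; see e.g.\ \cite{CI}. The usual justification, which goes back to \cite{IH}, is the polynomial type large deviation inequality (PLDI) of Yoshida \cite{Yos}:
\begin{equation}\label{pldi}
\sup_{n}\sup_{x>0}x^{L}P(|n^rY_n|\ge x)<\infty .
\end{equation}
Under moment and identifiability conditions it holds for every $L$ when the statistical random field is locally asymptotically quadratic (LAQ) with non-degenerate information.

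Masuda and Shimizu \cite{MS} extended the PLDI to regularized contrasts with multiple and mixed rates. They deduced that the bias term of AIC tends to the number of non-zero parameters. See also \cite{USMN}, and \cite{KY} for bounds on the probability of wrong selection. In these works the unpenalized contrast is still LAQ, and it supplies the norming. Beyond LAQ, \cite{Nis} gives moment bounds at the single rate that results from a lower bound on the population contrast. However, it is a basic feature of mixed-rates asymptotics \cite{Rad} that a rate so obtained can be merely auxiliary, some components being faster.

Limit laws at the true rates are known for several classes of degenerate problems \cite{RCBR,Rad,DH,YY}. There are also general results on likelihood ratios and generalization errors in singular models \cite{Drt,Wat}, and on rates in mixtures \cite{HN}. These results leave open whether the moments of an estimator converge at its true rates, and how they behave if they do not.

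They need not converge. Consider a sample from the identifiable Gaussian model with identity covariance and mean $(\theta_1^3,\ \theta_1^2\theta_2+\theta_2^5)$, at $\theta_0=0$. The maximum likelihood estimator is such that $n^{1/6}\hat\theta_{n,2}$ converges in law, and yet
\[
E|\hat\theta_{n,2}|^{p}\sim C(p)\times
\begin{cases}
n^{-p/6}, & p<3/2,\\
n^{-1/4}\log n, & p=3/2,\\
n^{-(1+p)/10}, & p>3/2 .
\end{cases}
\]
The mean squared error is thus of order $n^{-3/10}$, not $n^{-1/3}$.

\medskip

We show that this pattern is the general one. Our assumptions allow any smooth contrast identified at some finite order, with no restriction on the ranks of the Hessian or the score covariance. The penalty may be any subanalytic function, convex or not, and the parameter may lie on a singular boundary. The results are as follows.
\begin{itemize}
\item Unless all moments are smaller than every power of $n$,
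\[
E|Y_n|^p\sim C(p)\,n^{-\lambda(p)}(\log n)^{m(p)}\qquad\text{for every }p>0,
\]
where $\lambda$ is concave and piecewise linear with rational coefficients. The moments, including the bias, have asymptotic expansions to all orders (Theorems \ref{thm:mom} and \ref{thm:M}).
\item The first slope of $\lambda$ is the true rate $r$, and the first breakpoint is a critical order $p_c$. The family $|n^rY_n|^p$ is uniformly integrable if and only if $p<p_c$. The PLDI \eqref{pldi} holds for $L<p_c$ and fails for $L>p_c$ (Theorem \ref{thm:crit}).
\item For the bias term of AIC one always has $p_c=\infty$. The same is true of $|\tes-\theta_0|$ when the score covariance is non-singular, whatever the Hessian and the penalty (Theorem \ref{thm:aic}).
\end{itemize}

High moments are dominated by events of polynomially small probability, which weak convergence does not see. We therefore approximate the estimator, to an arbitrary polynomial accuracy, by a subanalytic function of a finite-dimensional statistic, and integrate that function by resolution of singularities. The integration technique is classical \cite{Ati,AGV,CLR}; its use in statistics was developed by Watanabe \cite{Wat}. The idea that moment exponents result from a competition between singularities appears in Berry's work on random waves \cite{Ber}. Our approximation step rests on a quantitative form of the uniqueness of the minimizer of a Gaussian process, cf.\ \cite[Lemma 2.6]{KP}.

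\medskip

Section \ref{sec:setup} introduces the model and the class of tame statistics. Section \ref{sec:tame} derives the moment asymptotics for this class, and Section \ref{sec:M} proves that regularized $M$-estimators belong to it. Examples and AIC are discussed in Section \ref{sec:disc}. Section \ref{sec:ou} treats a discretely observed Ornstein--Uhlenbeck process. The external results we use are stated in Appendix \ref{app}.

All statements are pointwise in the true distribution, and tuning parameters are of rational power order in $n$. Lattice data, logarithmic tuning and nonlinear diffusions are not covered.

\section{Setup}\label{sec:setup}

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable from semialgebraic sets and restrictions of real analytic functions to compact cubes. We use the following facts from \cite{DM}.
\begin{itemize}
\item The class is closed under Boolean operations and projections, hence under $\sup$, $\inf$ and $\operatorname{argmin}$. A subanalytic family of non-empty sets has a subanalytic selection.
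\item A subanalytic function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
\item If $f,g$ are continuous and subanalytic on a compact set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{\kappa}$ for some $C,\kappa>0$ (the \L ojasiewicz inequality).
\end{itemize}

Let $\Theta\subset\R^k$ be compact and subanalytic. Except where stated otherwise, $X_1,X_2,\dots$ are i.i.d.\ and
\begin{equation}\label{Hn}
\HH_n(\theta)=\sum_{j=1}^n\ell(X_j,\theta)+R_n(\theta),\qquad R_n(\theta)=R(1/n,\theta),
\end{equation}
where $R:(0,1)\times\Theta\to\R$ is subanalytic. This includes the lasso, the bridge with a rational exponent, SCAD, MCP, and the $\ell^0$, group, fused and nuclear-norm penalties. Each term may carry its own weight $cn^{a}$ with $a\in\Q$. We assume that a minimizer exists, and $\tes$ denotes any measurable one.

We write $\la z\ra=(1+|z|^2)^{1/2}$. The symbol $O(n^{-\infty})$ means $O(n^{-L})$ for every $L$. An event is \emph{overwhelming} if its complement has probability $O(n^{-\infty})$.

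\begin{dfn}
A sequence $(Z_n)$ of random vectors in $\R^d$ is \emph{$L$-regular} if there are integrable functions $w_n$ and a strictly positive Schwartz function $w$ such that
\[
\sup_{|f|\le1}\Big|Ef(Z_n)-\int fw_n\,dz\Big|=O(n^{-L}),\qquad
\sup_z\la z\ra^{A}|w_n(z)-w(z)|\to0\quad\text{for all }A .
\]
\end{dfn}

\begin{dfn}\label{def:tame}
A sequence $(Y_n)$ of real random variables is \emph{tame} if the following hold.
\begin{enumerate}
\item For some integer $c\ge0$, $\sup_nE|n^{-c}Y_n|^q<\infty$ for all $q>0$.
\item For every $L$ there are a dimension $d$, an $L$-regular sequence $(Z_n)$ in $\R^d$ and a subanalytic $G:(0,1)\times\R^d\to\R$ such that
\begin{equation}\label{tame}
P\big(|Y_n-G(1/n,Z_n)|>n^{-L}\big)=O(n^{-L}).
\end{equation}
\end{enumerate}
It is \emph{strongly tame} if each $w_n$ can moreover be taken of the form $w+\sum_{j=1}^{J}n^{-j/2}w^{(j)}$ with Schwartz functions $w^{(j)}$. It is \emph{negligible} if $E|Y_n|^p=O(n^{-\infty})$ for all $p>0$.
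\end{dfn}

The dimension $d$ may grow with $L$. Both kinds of tameness are preserved by taking $|Y_n|$, $Y_n^{\pm}$, $Y_n\wedge1$, or $n^aY_n$ with $a\in\Q$.

\section{Asymptotics}

\subsection{Tame statistics}\label{sec:tame}

We first evaluate integrals of powers of a subanalytic function. From this we obtain the exact order of the moments of a tame statistic, and then the range of validity of the PLDI.

\subsubsection{Integral estimates}

For a finite list $\mathcal L_\nu$ of affine functions of $p$, let $\lambda_\nu(p)$ be their minimum, and let $m_\nu(p)+1$ be the number of entries attaining it. We put $\lambda_\nu=\infty$ if the list is empty.

\begin{lem}\label{lem:int}
Let $G:(0,1)\times\R^d\to[0,1]$ be subanalytic. For small $t$, Lebesgue measure on $\{z:G(t,z)>0\}$ is a finite sum $\sum_\nu Q_{\nu,t}$ of measures with the following properties. There are lists $\mathcal L_\nu$ of affine functions with rational coefficients, and a number $R_0$, such that for all $p,K>0$ the integrals $J_\nu(t)=\int G(t,z)^pw(z)\,Q_{\nu,t}(dz)$ satisfy, as $t\to0$:
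\begin{enumerate}
\item If $w$ is a Schwartz function, then up to $O(t^K)$, $J_\nu(t)$ is a finite linear combination of terms $t^{\beta}(\log t)^j$ with $\beta\in\Q+p\Q$.
\item Suppose that $w\ge0$ is a Schwartz function positive on $\{|z|\le R_0\}$, or that $w=\la z\ra^{-A}$ with a sufficiently large integer $A$. If $\mathcal L_\nu$ is non-empty, then
\[
J_\nu(t)\sim c_\nu\,t^{\lambda_\nu(p)}|\log t|^{m_\nu(p)},\qquad c_\nu=c_\nu(p,w)>0 .
\]
If $\mathcal L_\nu$ is empty, then $J_\nu(t)=O(t^K)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q_{\nu,t}$ be the contribution of the $\nu$th chart in Lemma \ref{lem:chart}, whose notation we use. Define $\mathcal L_\nu$ to consist of the functions
\[
p\mapsto (c_i+pb_i)/a_i\qquad\text{for those $i$ with }a_i>0\text{ and }e_i=0 .
\]
Take a large integer $A$. For a Schwartz function $w$, the function $\rho^{-A}w(y/\rho)$, extended by zero to $\rho=0$, is smooth near the sphere $|y|^2+\rho^2=1$. For $w=\la z\ra^{-A}$ it equals $1$. In both cases
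\[
J_\nu(t)=\int_{u^a=t}u^{\gamma}\psi(u)\,d\tau_t(u),\qquad \gamma=pb+c+Ae,
\]
with $\psi\in C_c^\infty(\R^{d+1})$. We choose $A$ so that $\gamma_i>0$ whenever $a_i=0$. We also require that, when $a_ie_i>0$, the ratio $\gamma_i/a_i$ exceed $K$ and all the entries of $\mathcal L_\nu$ at $p$.

Solving $u^a=t$ for one coordinate shows, by dominated convergence, that $J_\nu$ is continuous on $(0,\infty)$. Its Mellin transform is
\[
\mathcal M(s)=\int_0^\infty t^{s}J_\nu(t)\frac{dt}{t}=\int_{(0,\infty)^{d+1}}u^{\gamma+sa}\psi(u)\frac{du}{u_1\cdots u_{d+1}} .
\]
It converges for $\Re s>-\beta_0$, where $\beta_0=\min_{a_i>0}\gamma_i/a_i$. Integrate by parts repeatedly in the variables with $a_i>0$. This continues $\mathcal M$ meromorphically to $\mathbb C$, with poles only at the points $-(\gamma_i+j)/a_i$, $j=0,1,\dots$. It also shows that $\mathcal M$ decays faster than any power of $|\Im s|$ in vertical strips. Mellin inversion and a shift of the contour give the first claim.

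Let $I$ be the set of indices attaining $\beta_0$. One integration by parts in each $u_i$, $i\in I$, gives
\begin{equation}\label{lead}
\lim_{s\to-\beta_0}(s+\beta_0)^{|I|}\mathcal M(s)=\prod_{i\in I}a_i^{-1}\int\psi(0_I,u')\prod_{i\notin I}u_i^{\gamma_i-\beta_0a_i-1}\,du' .
\end{equation}
If $\mathcal L_\nu$ is empty, then $\beta_0>K$ and we are done. Otherwise $\beta_0=\lambda_\nu(p)$, $|I|=m_\nu(p)+1$, and $e_i=0$ for $i\in I$. Hence $\rho(0_I,u')>0$ when $u'$ has positive coordinates, so that $(0_I,u')$ corresponds to a finite point $z$. Fix one small such $u'$ for each of the finitely many possible pairs $(\nu,I)$, and let $R_0$ exceed the norms of the corresponding points $z$. Then $\psi\ge0$ and $\psi(0_I,u')>0$. So \eqref{lead} is positive, and the residue at $-\beta_0$ gives the second claim.
\end{proof}

We set $\lambda_G=\min_\nu\lambda_\nu$ and $m_G(p)=\max\{m_\nu(p):\lambda_\nu(p)=\lambda_G(p)\}$. An entry that touches $\lambda_G$ inside one of its linear pieces coincides with that piece. Therefore $m_G$ is constant between consecutive breakpoints.

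\subsubsection{Exact order of moments}

\begin{thm}\label{thm:mom}
Let $(Y_n)$ be tame and not negligible. Then for every $p>0$ there are $C(p)\in(0,\infty)$, $\lambda(p)\in\R$ and an integer $m(p)\ge0$ such that
\begin{equation}\label{mom}
E|Y_n|^p\sim C(p)\,n^{-\lambda(p)}(\log n)^{m(p)} .
\end{equation}
Moreover:
\begin{enumerate}
\item On each compact subinterval of $(0,\infty)$, $\lambda$ is the minimum of finitely many affine functions with rational coefficients. The function $m$ is constant between consecutive breakpoints.
\item Fix $p$, take $L$ sufficiently large, and suppose that $G$ in \eqref{tame} is bounded on bounded sets. Then for all large $R$,
\begin{equation}\label{ball}
\int_{|z|\le R}|G(1/n,z)|^p\,dz\asymp n^{-\lambda(p)}(\log n)^{m(p)} .
\end{equation}
\item If $(Y_n)$ is strongly tame, then for every $K$, up to $O(n^{-K})$, $E|Y_n|^p$ is a finite linear combination of terms $n^{-\beta}(\log n)^j$ with $\beta\in\Q+p\Q$. The same holds for $EY_n^p$ when $p$ is an integer.
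\end{enumerate}
\end{thm}

\begin{proof}
Replace $Y_n$ by $(n^{-c-1}|Y_n|)\wedge1$, and $G$ accordingly. By the first condition in Definition \ref{def:tame}, the truncation changes each moment by $O(n^{-\infty})$. So we may assume $0\le Y_n,G\le1$. Since $|x^p-y^p|\le(p\vee1)|x-y|^{p\wedge1}$ on $[0,1]$,
\begin{equation}\label{transfer}
EY_n^p=\int G(1/n,z)^pw_n(z)\,dz+O\big(n^{-L(p\wedge1)}\big).
\end{equation}
For every $A$ we have $|w_n-w|\le o(1)\la z\ra^{-A}$. By Lemma \ref{lem:int}, the integral in \eqref{transfer} is thus equivalent to a positive multiple of $n^{-\lambda_G(p)}(\log n)^{m_G(p)}$. The only exception is when all lists are empty, in which case it is $O(n^{-\infty})$.

As $(Y_n)$ is not negligible, $\limsup n^KEY_n>0$ for some $K>0$. Hence $\limsup n^{K(p\vee1)}EY_n^p>0$ for all $p$. Given a compact interval, choose $L$ with $L(p\wedge1)>K(p\vee1)$ on it. Then \eqref{transfer} forces $\lambda_G(p)\le K(p\vee1)$ there, and its remainder is of smaller order than the integral. This proves \eqref{mom} and the first claim, with $(\lambda,m)=(\lambda_G,m_G)$ on the interval.

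For \eqref{ball}, bound the indicator of the ball above and below by smooth compactly supported weights, and use Lemma \ref{lem:int}. For the last claim, apply Lemma \ref{lem:int} to each $w^{(j)}$ in \eqref{transfer} with $L(p\wedge 1)>K$. For integer $p$, do this separately for $Y_n^+$ and $Y_n^-$.
\end{proof}

\subsubsection{Uniform tail-probability estimate}

A sparsely estimated zero component satisfies $n^bY_n\to0$ in probability for every $b$, and has no finite rate. In all other cases $\lambda$ determines both the rate and the moments that converge.

\begin{thm}\label{thm:crit}
Let $(Y_n)$ be tame, and suppose that for some $b$ the sequence $n^bY_n$ does not tend to zero in probability. Then there is $r\in\Q$ such that $\lambda(p)=rp$ for small $p$. The number
\[
p_c=\sup\{p:\lambda(p)=rp\}
\]
is rational or infinite, and $n^rY_n$ converges in law to some $Y_0$ with $P(Y_0\ne0)>0$. Furthermore:
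\begin{enumerate}
\item If $p<p_c$, then $Ef(n^rY_n)\to Ef(Y_0)$ for every continuous $f$ with $|f(y)|\le C(1+|y|^p)$.
\item If $p=p_c<\infty$, then $E|n^rY_n|^p$ either diverges like a power of $\log n$, or converges to a limit strictly larger than $E|Y_0|^p$.
\item If $p>p_c$, then $E|n^rY_n|^p$ diverges at least like a positive power of $n$.
\end{enumerate}
In particular, \eqref{pldi} holds for $L<p_c$ and fails for $L>p_c$.
\end{thm}

\begin{proof}
As before we may assume $|Y_n|,|G|\le1$, and also $b>0$. We have $\limsup n^{bp}E|Y_n|^p>0$ for all $p$. For a single $L>b$, \eqref{transfer} therefore gives $\lambda=\lambda_{|G|}$ on the whole of $(0,1]$, with $0\le\lambda(p)\le bp$. So $\lambda$ has a first linear piece, which is of the form $rp$ with $r\in\Q$. If finite, $p_c$ is the intersection of two rational lines.

On $(0,p_c)$ the function $m$ is a constant. For $p<p'<p_c$, Lyapunov's inequality gives $m\le mp/p'$, so that $m=0$. Thus
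\begin{equation}\label{below}
E|n^rY_n|^p\to C(p)\in(0,\infty),\qquad 0<p<p_c .
\end{equation}
Take $L>r$. For each $z$, the subanalytic function $t^{-r}G(t,z)$ has a limit $G_0(z)\in[-\infty,\infty]$ as $t\to0$. The law of $Z_n$ tends to $w\,dz$ in total variation. Hence $n^rY_n$ converges in law on the extended line to $Y_0=G_0(Z)$, where $Z$ has density $w$. By \eqref{below}, $Y_0$ is finite and not a.s.\ zero, and the first claim holds. The third holds because $\lambda(p)<rp$ for $p>p_c$.

Now let $p_c<\infty$. If $m(p_c)\ge1$ we have logarithmic divergence, so suppose $m(p_c)=0$. Take $L>r$ so large that $(\lambda,m)=(\lambda_{|G|},m_{|G|})$ on $[p_c/2,2p_c]$, with a remainder of smaller order in \eqref{transfer}. Some list $\mathcal L_\nu$ contains the piece of $\lambda$ immediately to the right of $p_c$. This list cannot also contain the function $rp$, since that would give $m(p_c)\ge1$. Consequently $\lambda_\nu(p_1)>rp_1$ for $p_1=3p_c/4$. With $V=t^{-r}|G|$ and any $M>0$, we get
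\[
\int V^{p_c}w\,dQ_{\nu,t}\to c_\nu>0,\qquad
\int(V\wedge M)^{p_c}w\,dQ_{\nu,t}\le M^{p_c-p_1}\int V^{p_1}w\,dQ_{\nu,t}\to0 .
\]
Since $Q_{\nu,t}$ is dominated by Lebesgue measure,
\[
C(p_c)-E(|Y_0|\wedge M)^{p_c}=\lim_{t\to0}\int\big\{V^{p_c}-(V\wedge M)^{p_c}\big\}w\,dz\ge c_\nu .
\]
Letting $M\to\infty$ proves the second claim.

Finally, \eqref{below} and Markov's inequality give \eqref{pldi} for $L<p_c$. If \eqref{pldi} held for some $L>p_c$, the moments of orders in $(p_c,L)$ would be bounded, contrary to the third claim.
\end{proof}

\begin{rem}\label{rem:aux}
The ratio $\lambda(p)/p$ decreases to a limit $r_\infty$. If $s<r_\infty$, then $n^sY_n$ satisfies the PLDI for every $L$; if $s>r_\infty$, it does not. So $r_\infty$ is the supremum of the auxiliary rates that a PLDI of all orders can deliver. It equals the true rate if and only if $p_c=\infty$.
\end{rem}

\subsection{Regularized $M$-estimators}\label{sec:M}

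We return to \eqref{Hn}. Put
\[
K_n(\theta)=E\ell(X_1,\theta)+n^{-1}R_n(\theta),\qquad
\sigma(\theta,\theta')^2=\operatorname{Var}\{\ell(X_1,\theta)-\ell(X_1,\theta')\}.
\]

\begin{assum}\label{A}\
\begin{enumerate}
\item The function $\ell(x,\cdot)$ is $C^\infty$ on an open set $O\supset\Theta$, and $E\sup_{\theta\in O}|\partial_\theta^\alpha\ell(X_1,\theta)|^q<\infty$ for all $\alpha$ and $q$.
\item There are a finite set $\Theta_0\subset\Theta$, a point $\theta_0\in\Theta_0$, and constants $a\in[0,1/2)$ and $c,\kappa,\delta_0>0$ such that, for large $n$ and all $\theta\in\Theta$,
\[
K_n(\theta)-K_n(\theta_0)\ge n^{-a}\big\{c\dist(\theta,\Theta_0)^\kappa-n^{-\delta_0}\big\}.
\]
\item For each $N$, let $U(X_1)\in\R^d$ be an orthonormal basis in $L^2$ of the span of the centered variables $\partial_\theta^\alpha\ell(X_1,\theta)$, $|\alpha|\le N$, $\theta\in\Theta_0$. Some convolution power of the law of $U(X_1)$ has a non-zero absolutely continuous component.
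\end{enumerate}
\end{assum}

The quantity to be studied is $g(\tes)$, for instance $g(\theta)=\theta_i-\theta_{0,i}$.

\begin{assum}\label{B}
The function $g:\Theta\to\R$ is either bounded and subanalytic, or $C^\infty$ near $\Theta$. For some $C,\kappa'>0$ and all $\theta,\theta'\in\Theta$ near $\Theta_0$,
\[
|g(\theta)-g(\theta')|\le C\sigma(\theta,\theta')^{\kappa'} .
\]
\end{assum}

\begin{rem}
The exponents $\kappa$ and $\kappa'$ are arbitrary, so these conditions only ask for identification at some finite order. Suppose that $\theta\mapsto\ell(X_1,\theta)\in L^2$ is analytic, and let $K=E\ell(X_1,\cdot)-\min_\Theta E\ell(X_1,\cdot)$. The \L ojasiewicz inequality then gives the following.
\begin{itemize}
\item Assumption \ref{A}.2 holds with $a=0$ if $\{K=0\}$ is finite and $\sup|R_n|=O(n^{1-\delta})$ for some $\delta>0$.
\item It also holds when $\{K=0\}$ is infinite, provided that $R_n=n^{1-a}\bar R$ with $a\in(0,1/2)\cap\Q$, and that $\bar R$ is continuous and has finitely many minimizers on $\{K=0\}$. Indeed, with $D=\bar R-\min_{K=0}\bar R$, we have $K+D^+\ge c\dist(\cdot,\Theta_0)^\kappa$ and $D^-\le CK^{1/\kappa_1}$ for some $\kappa_1>1$. Then $K/2-n^{-a}D^-\ge-C'n^{-a\kappa_1/(\kappa_1-1)}$.
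\item Assumption \ref{B} holds for every continuous subanalytic $g$ such that $g(\theta)=g(\theta')$ whenever $\sigma(\theta,\theta')=0$.
\end{itemize}
Assumption \ref{A}.3 holds if $X_1$ takes its values in a connected open subset of a Euclidean space, has a positive density there, and the derivatives $\partial_\theta^\alpha\ell$ are analytic in $x$; see \cite[Lemma 2.2]{BG}.
\end{rem}

\subsubsection{Finite-dimensional reduction}\label{sec:red}

Let Assumption \ref{A} hold. Write
\[
n^{-1/2}\HH_n=F_n+\xi_n,\qquad F_n=n^{1/2}K_n,\qquad
\xi_n(\theta)=n^{-1/2}\sum_{j=1}^n\{\ell(X_j,\theta)-E\ell(X_1,\theta)\}.
\]
Shrink $O$ to a finite union of balls. Rosenthal's and Sobolev's inequalities show that $\sup_O|\partial^\alpha\xi_n|$ is bounded in every $L^q$. Comparing $\tes$ with $\theta_0$ gives
\[
c\dist(\tes,\Theta_0)^\kappa\le n^{-\delta_0}+2n^{a-1/2}\sup_\Theta|\xi_n| .
\]
Hence there is a rational $\delta>0$ such that, with overwhelming probability,
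\[
\tes\in\Theta_n:=\{\theta\in\Theta:\dist(\theta,\Theta_0)\le n^{-\delta}\}.
\]

Fix a large integer $M$, put $\eta=n^{-M}$, and choose $N$ with $\delta(N+1)\ge M+1$. On $\Theta_n$ we use Taylor polynomials of order $N$ about the nearest point of $\Theta_0$. The Taylor polynomial of $\ell(X_1,\cdot)-E\ell(X_1,\cdot)$ has the form $U(X_1)\cdot\mu(\theta)$, where $\mu$ is a bounded, piecewise polynomial map into $\R^d$. (If $d=0$, add a dummy Gaussian coordinate to $U$.) Let $\tilde F_n$ be $F_n$ with $E\ell(X_1,\cdot)$ replaced by its Taylor polynomial, and put
\[
Z_n=n^{-1/2}\sum_{j=1}^nU(X_j).
\]
By Theorem \ref{thm:edge}, $(Z_n)$ is $L$-regular for every $L$, with $w_n$ of the form required for strong tameness.

For large $n$, Taylor's formula gives, uniformly on $\Theta_n$,
\begin{equation}\label{taylor}
|F_n-\tilde F_n|\le\eta/4,\qquad|\xi_n-Z_n\cdot\mu|\le\eta/4,\qquad
\big|\sigma(\theta,\theta')-|\mu(\theta)-\mu(\theta')|\big|\le\eta .
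\end{equation}
The middle inequality holds with overwhelming probability, and the other two are deterministic. By Assumption \ref{A}.2, $\tilde F_n$ is bounded below on $\Theta_n$. So the sets
\begin{equation}\label{An}
A_n(z)=\Big\{\theta\in\Theta_n:\ \tilde F_n(\theta)+z\cdot\mu(\theta)\le\inf_{\Theta_n}(\tilde F_n+z\cdot\mu)+\eta\Big\}
\end{equation}
are non-empty. They form a subanalytic family in $(1/n,z)$. By \eqref{taylor}, $\tes\in A_n(Z_n)$ with overwhelming probability.

\subsubsection{Stability of approximate minimizers}

It remains to show that $g$ is nearly constant on $A_n(Z_n)$. The \L ojasiewicz inequality is of no use here, since its exponent would depend on $N$ in an uncontrolled way. The next lemma gives the exponent $1/2$ for every $N$.

\begin{lem}\label{lem:iso}
Let $F$ be a function bounded below on a set $S$, and let $\mu:S\to\R^d$ satisfy $|\mu|\le B$. Let $A(z)$ be the set of points where $F+z\cdot\mu$ is within $\eta$ of its infimum. Then $D(z)=\operatorname{diam}\mu(A(z))$ is bounded by a continuous function $\bar D$ satisfying
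\[
\int\bar D(z)\prod_{i=1}^d(1+z_i^2)^{-1}\,dz\le 2d\pi^{d}(B+1)\,\eta^{1/2}.
\]
\end{lem}

\begin{proof}
The function $\Phi(z)=-\inf_S(F+z\cdot\mu)$ is convex and $B$-Lipschitz. Let $v_i$ be the $i$th unit vector and $h>0$. For $\theta,\theta'\in A(z)$,
\[
\Phi(z+hv_i)\ge\Phi(z)-\eta-h\mu_i(\theta),\qquad
\Phi(z-hv_i)\ge\Phi(z)-\eta+h\mu_i(\theta').
\]
Adding these gives $\mu_i(\theta')-\mu_i(\theta)\le\{\Delta_i(z)+2\eta\}/h$, where
\[
\Delta_i(z)=\Phi(z+hv_i)+\Phi(z-hv_i)-2\Phi(z)\ge0 .
\]
The integral of $\Delta_i$ in the variable $z_i$ telescopes, and it is at most $2Bh^2$. Take $\bar D=\sum_i(\Delta_i+2\eta)/h$ with $h=\eta^{1/2}$.
\end{proof}

Apply the lemma to \eqref{An}. Since $|w_n(z)|\le C\prod_i(1+z_i^2)^{-1}$, Markov's inequality yields
\begin{equation}\label{diam}
P\big(\operatorname{diam}\mu(A_n(Z_n))>\eta^{1/4}\big)=O(\eta^{1/4}).
\end{equation}
Now let Assumption \ref{B} hold. Let $\tilde g=g$ if $g$ is subanalytic, and let $\tilde g$ be its Taylor polynomial otherwise. The function
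\[
G(1/n,z)=\sup_{\theta\in A_n(z)}\tilde g(\theta)
\]
is bounded and subanalytic. By \eqref{taylor} and \eqref{diam}, outside an event of probability $O(\eta^{1/4})$,
\[
|g(\tes)-G(1/n,Z_n)|\le C(\eta^{1/4}+\eta)^{\kappa'}+\eta .
\]
As $M$ is arbitrary, we have proved our main result.

\begin{thm}\label{thm:M}
Under Assumptions \ref{A} and \ref{B}, the sequence $Y_n=g(\tes)$ is strongly tame. Thus either it is negligible, or all the conclusions of Theorem \ref{thm:mom} hold. Theorem \ref{thm:crit} applies unless $n^bY_n\to0$ in probability for every $b$.
\end{thm}

\begin{rem}
The theorem also gives the exact order of selection errors. Let $\Theta$ be a box containing the origin, and use a bridge penalty with rational exponent $\gamma<1$ and power weights. Suppose that $g(\theta)=\theta_i$ satisfies Assumption \ref{B}. Comparing $\tes$ with the point obtained by setting its $i$th coordinate to zero shows the following: for some integer $c$, with overwhelming probability, either $\hat\theta_{n,i}=0$ or $|\hat\theta_{n,i}|\ge n^{-c}$. So the indicator of $\{\hat\theta_{n,i}\ne0\}$ agrees on that event with the tame statistic $(n^c|\hat\theta_{n,i}|)\wedge1$. Hence $P(\hat\theta_{n,i}\ne0)$ is either $O(n^{-\infty})$ or equivalent to $Cn^{-\beta}(\log n)^m$ with $\beta\in\Q$.
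\end{rem}

\subsubsection{Finite-dimensional statistics}

When the contrast depends on the data through finitely many statistics, no approximation is needed. Identifiability and independence can then be dropped.

\begin{cor}\label{cor:exact}
Suppose that $\HH_n(\theta)=H(1/n,Z_n,\theta)$, where $H$ is subanalytic and lower semicontinuous in $\theta$, and $(Z_n)$ is $L$-regular for every $L$. Let $\tes$ be the lexicographically smallest minimizer. Then $g(\tes)$ is tame for every bounded subanalytic $g$.
\end{cor}

\begin{proof}
The estimator is itself a subanalytic function of $(1/n,Z_n)$.
\end{proof}

Here $g$ may be discontinuous, for example the indicator of a wrong support. The corollary also allows data-driven weights such as $n^{a}(|\tilde\theta_{n,i}|\vee n^{-b})^{-\gamma}$, of the type proposed in \cite{MS}, where $\tilde\theta_n$ is the unpenalized estimator and $a,b,\gamma\in\Q$. Some non-lattice condition is needed: for a symmetric $\pm1$ sample, $P(\sum_jX_j=0)$ does not have the form \eqref{mom}.

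\subsection{Discussion}\label{sec:disc}

\subsubsection{Failure of moment convergence}

In the examples below $X_j\sim N(\mathsf m(\theta_0),I)$ with $\theta_0=0$, the contrast is the negative log-likelihood, and $\Theta=[-1,1]^k$. We write $\bar X_n=\epsilon z$ with $\epsilon=n^{-1/2}$. Corollary \ref{cor:exact} applies, and \eqref{ball} reduces the computation of $\lambda$ to an elementary integral.

\medskip\noindent\emph{Two rates.} Let $\mathsf m(\theta)=(\theta_1^a,\ \theta_1^b\theta_2+\theta_2^c)$, where $a,c$ are odd, $b\ge2$ is even, and $b/a+1/c<1$. This is a homeomorphism of $\R^2$. For bounded $z$ and large $n$, the maximum likelihood estimator solves $\mathsf m(\tes)=\epsilon z$. Therefore $\hat\theta_{n,1}=(\epsilon z_1)^{1/a}$ and
\[
|\hat\theta_{n,2}|\asymp\min\big\{\epsilon^{1-b/a}|z_2||z_1|^{-b/a},\ (\epsilon|z_2|)^{1/c}\big\}.
\]
The integral in \eqref{ball} is of the order of $\int_0^1\min\{\epsilon^{1-b/a}x^{-b/a},\epsilon^{1/c}\}^p\,dx$. For the second component we obtain
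\[
\lambda(p)=\frac12\min\Big\{\Big(1-\frac ba\Big)p,\ \ \frac{a(c-1)}{bc}-1+\frac pc\Big\},\qquad p_c=\frac ab,\qquad m(p_c)=1 .
\]
The example in the introduction is $(a,b,c)=(3,2,5)$. For $(7,4,3)$ the two components have rates $n^{1/14}$ and $n^{3/14}$, and the second moment of the faster one does not converge.

\medskip\noindent\emph{Small critical orders.} Let $\mathsf m_1=\theta_1^3$ and $\mathsf m_i=\theta_{i-1}^2\theta_i+\theta_i^5$ for $2\le i\le k$. Then $n^{1/6}\tes$ converges in law to $(u_1,\dots,u_k)$, where $u_1=Z_1^{1/3}$, $u_i=Z_i/u_{i-1}^2$, and the $Z_i$ are independent $N(0,1)$. For odd $k\ge3$, $|u_k|$ is the product of $|Z_2|^{-2^{k-2}}$ and an independent positive factor. Hence $p_c\le2^{2-k}$ for the last component. No moment of a fixed positive order is guaranteed to converge, even in identifiable polynomial models of degree five.

\medskip\noindent\emph{Failure caused by the penalty.} Let $\mathsf m(\theta)=\theta\in\R^2$, and add the data-driven ridge term $n^{2+a}\bar X_{n,1}^2\theta_2^2/2$ with rational $a>0$. Then $\hat\theta_{n,2}=\epsilon z_2/(1+n^az_1^2)$, and $\lambda(p)=p/2+a\min\{p,1/2\}$. The true rate is $n^{1/2+a}$ and $p_c=1/2$. The auxiliary exponent of Remark \ref{rem:aux} is $r_\infty=1/2$.

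\subsubsection{Prediction-related issues}

The derivation of AIC requires the expected gap between out-of-sample and in-sample loss,
\[
B_n=E\Big[n\,E\ell(X_1,\theta)\big|_{\theta=\tes}-\sum_{j=1}^n\ell(X_j,\tes)\Big]=-n^{1/2}E\xi_n(\tes).
\]
In \cite{MS,USMN} it is evaluated by taking the expectation of a weak limit, with the help of the PLDI. The preceding examples show that the PLDI at the true rates may be false. Nevertheless, this way of evaluating $B_n$ is always correct.

\begin{thm}\label{thm:aic}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item The sequence $\sigma(\tes,\theta_0)$ is tame, and it is either negligible or has $p_c=\infty$. If $\Theta_0=\{\theta_0\}$ and $\operatorname{Var}\partial_\theta\ell(X_1,\theta_0)$ is non-singular, the same is true of $|\tes-\theta_0|$.
\item Either $B_n=O(n^{-\infty})$, or $B_n\sim b\,n^{\beta}$ with $b>0$ and a rational $\beta\le1/2$. In the latter case there are non-random $\theta_n^*\in\Theta$ such that
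\[
W_n=n^{1/2}\{\xi_n(\theta_n^*)-\xi_n(\tes)\},
\]
whose mean is $B_n$, has the following property. The sequence $n^{-\beta}W_n$ converges in law, together with all its moments, to a variable $W_0\ge0$ with $EW_0=b$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with a criterion. Let $(Y_n)$ be tame and not negligible. Suppose that for every $L$ we can choose $G$, bounded on bounded sets, with the following property. For each $R$ there are $C$, $R'$ and sets $E_n\subset\{|z|\le R'\}$ of measure at least $1/C$ such that
\begin{equation}\label{spread}
\sup_{|z|\le R}|G(1/n,z)|\le C\Big(\inf_{z\in E_n}|G(1/n,z)|+n^{-L}\Big).
\end{equation}
Then for all $p,q>0$,
\[
\int_{|z|\le R}|G|^p\,dz\le C'\Big(\int_{|z|\le R'}|G|^q\,dz\Big)^{p/q}+C'n^{-Lp}.
\]
Taking $L$ large and using \eqref{ball}, we get $\lambda(p)/p\ge\lambda(q)/q$. So $\lambda(p)=rp$ for all $p$, and $m=0$ by Lyapunov's inequality. By the Paley--Zygmund inequality, $n^rY_n$ does not tend to zero in probability. Theorem \ref{thm:crit} therefore applies with $p_c=\infty$.

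\smallskip
(1) Use the construction of Section \ref{sec:red}, and put $\tilde\mu=\mu-\mu(\theta_0)$. By \eqref{taylor} and \eqref{diam}, $\sigma(\tes,\theta_0)$ is tame with $G(1/n,z)=\sup_{A_n(z)}|\tilde\mu|$. For $\theta\in A_n(z)$ and $\theta'\in A_n(z+v)$, adding the two defining inequalities gives
\[
v\cdot\tilde\mu(\theta')\le v\cdot\tilde\mu(\theta)+2\eta .
\]
Suppose $\tilde\mu(\theta)\ne0$, and let $v$ lie in the unit ball centered at $-2\tilde\mu(\theta)/|\tilde\mu(\theta)|$. Then $|v|\le3$ and $v\cdot\tilde\mu(\theta)\le-|\tilde\mu(\theta)|$, so that $3G(1/n,z+v)\ge|\tilde\mu(\theta)|-2\eta$. Choosing $z$ and $\theta$ to attain half of the supremum in \eqref{spread} proves \eqref{spread}.

If the score covariance is non-singular, then $\sigma(\theta,\theta')\asymp|\theta-\theta'|$ near $\theta_0$. Thus $|\tes-\theta_0|$ is tame by Theorem \ref{thm:M}. It is negligible or has the same $\lambda$ as $\sigma(\tes,\theta_0)$.

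\smallskip
(2) Suppose that $\limsup n^K|B_n|>0$ for some $K>0$. Fix an integer $M_0>K+1$ and put $\eta_0=n^{-M_0}$. Let $\theta_n^*$ be a subanalytic selection from the set $A_n(0)$ constructed with $M=M_0$.

Now take any $M\ge M_0$. For this $M$ put
\[
\tilde\mu=\mu-\mu(\theta_n^*),\qquad f=\tilde F_n-\tilde F_n(\theta_n^*),\qquad
\Phi(z)=\sup_{\Theta_n}(-f-z\cdot\tilde\mu).
\]
The set $\Theta_n$ does not depend on $M$, so \eqref{taylor} gives $f\ge-2\eta_0$ on $\Theta_n$. The function $\Phi$ is convex and non-negative. For $\theta\in A_n(z)$,
\[
-z\cdot\tilde\mu(\theta)\ge\Phi(z)+f(\theta)-\eta,\qquad
\Phi(2z)\ge\Phi(z)-\eta-z\cdot\tilde\mu(\theta).
\]
Consequently $G(1/n,z)=\sup_{A_n(z)}(-z\cdot\tilde\mu)+4\eta_0$ satisfies
\begin{equation}\label{sand}
\Phi(z)+\eta_0\le G(1/n,z)\le\Phi(2z)+5\eta_0 .
\end{equation}

By \eqref{taylor}, \eqref{diam} and the moment bounds for $Z_n$, the statistic $Y_n=n^{-1/2}W_n+4\eta_0$ is within $O(\eta^{1/8})$ of $G(1/n,Z_n)$ outside an event of probability $O(\eta^{1/4})$. So $(Y_n)$ is tame. By \eqref{sand}, $Y_n\ge\eta_0/2$ with overwhelming probability, and in particular $(Y_n)$ is not negligible.

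Let $z_0$ maximize $\Phi$ on $\{|z|\le2R\}$. By convexity, $\Phi\ge\Phi(z_0)$ on a half-space through $z_0$. Let $E_n$ be the intersection of this half-space with the unit ball about $z_0$. Then \eqref{sand} gives \eqref{spread}. Hence, for some rational $r$, $n^rY_n$ converges with all its moments to a variable $W_0\ge0$ with $b=EW_0>0$. Since $Y_n$ is bounded in $L^1$, we have $r\ge0$. With $\beta=1/2-r$ this yields
\[
B_n+4n^{1/2-M_0}\sim b\,n^{\beta}.
\]
The second term on the left is $o(n^{-K})$, which forces $\beta\ge-K$. That term is therefore $o(n^\beta)$, and the claims follow.
\end{proof}

In the regular sparse case $\beta=0$, and $b$ is the number of non-zero parameters \cite{MS}. A singular Hessian can make the bias term diverge. For $\ell(x,\theta)=\theta^4-x\theta$ with standard normal data and no penalty, $\tes=(\bar X_n/4)^{1/3}$ with overwhelming probability, and $\beta=1/3$.

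\section{Regularized estimation of a discretely observed Ornstein--Uhlenbeck process}\label{sec:ou}

Let $X$ be the multidimensional process
\[
dX_t=-B_0X_t\,dt+C_0^{1/2}dw_t,\qquad X_0=0,
\]
where $w$ now denotes a standard Wiener process, the eigenvalues of $B_0$ have positive real parts, and $C_0$ is positive definite. We observe $X_{(j)}=X_{jh}$ for $0\le j\le n$, where $h=n^{-\kappa}$ with a rational $\kappa\in(1/2,1)$. Thus $T=nh\to\infty$ and $nh^2\to0$.

Let $B(\theta)$ and $C(\theta)$ be continuous subanalytic functions on $\Theta$, with $C(\theta)$ positive definite. The model need not be identifiable or correctly specified, and the two coefficients may share parameters. With $\Delta_jX=X_{(j)}-X_{(j-1)}$, the regularized Gaussian quasi-likelihood is
\[
\HH_n(\theta)=\frac12\sum_{j=1}^n\Big\{\log\det C(\theta)+\frac1h\big|C(\theta)^{-1/2}\big(\Delta_jX+hB(\theta)X_{(j-1)}\big)\big|^2\Big\}+R(1/n,\tilde\theta_n,\theta).
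\]
Here $\tilde\theta_n$ is the unpenalized estimator, and $R$ is subanalytic and lower semicontinuous in $\theta$. Ties are broken lexicographically.

\medskip

First we reduce the data to a regular statistic. Put $A=I-hB_0$ and $e_j=X_{(j)}-AX_{(j-1)}$, and let
\[
S_0=\sum_jX_{(j-1)}X_{(j-1)}^\top,\qquad S_1=\sum_je_jX_{(j-1)}^\top,\qquad S_2=\sum_je_je_j^\top .
\]
The contrast depends on the data only through these three matrices. Summing the identity for $X_{(j)}X_{(j)}^\top$ over $j$ gives
\begin{equation}\label{lyap}
S_0-AS_0A^\top=S_1A^\top+AS_1^\top+S_2-X_TX_T^\top .
\end{equation}
For small $h$ the spectral radius of $A$ is less than one, so \eqref{lyap} determines $S_0$. Therefore $\HH_n$ is a subanalytic function of $1/n$, $\theta$ and
\[
Z_n=\big(T^{-1/2}S_1,\ n^{1/2}(S_2/T-C_0),\ X_T\big),
\]
where only the upper triangle of the symmetric block is retained.

The next lemma is an elementary case of the convergence of densities on Wiener chaos; compare \cite{HLN}.

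\begin{lem}
The sequence $(Z_n)$ is $L$-regular for every $L$.
\end{lem}

\begin{proof}
Write $Z_n=(Z_n',X_T)$. Since $nh^2\to0$, the martingale central limit theorem shows, as in \cite{Kes}, that $Z_n'$ tends in law to a centered non-degenerate Gaussian vector. The covariance of $X_T$ tends to the stationary covariance $\Sigma>0$. Up to constants, the entries of $Z_n'$ are quadratic forms in a centered Gaussian vector. By hypercontractivity all their moments converge.

For $s=(s',s'')$, diagonalization gives independent $N(0,1)$ variables $\zeta_i$ such that
\[
s\cdot(Z_n-EZ_n)=\sum_i\{\varrho_i(\zeta_i^2-1)+v_i\zeta_i\},\qquad
\sum_i\varrho_i^2\asymp|s'|^2,\quad\sum_iv_i^2\asymp|s''|^2 .
\]
The fourth cumulant of $s'\cdot Z_n'$ equals $48\sum_i\varrho_i^4$. Hence $\max_i|\varrho_i|\le\delta_n|s'|$, where $\delta_n\to0$ does not depend on $s$. It follows that $Z_n$ tends in law to a non-degenerate Gaussian vector, with density $w$ say. Moreover,
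\[
|Ee^{\mathrm is\cdot Z_n}|=\prod_i(1+4\varrho_i^2)^{-1/4}\exp\Big\{-\frac{v_i^2}{2(1+4\varrho_i^2)}\Big\}.
\]
By concavity of the logarithm, $\sum_i\log(1+4\varrho_i^2)\ge c\delta_n^{-2}\log(1+4\delta_n^2|s'|^2)$. So for every $K$ and all large $n$,
\[
|Ee^{\mathrm is\cdot Z_n}|\le C_K(1+|s'|^2)^{-K}\exp\Big\{-\frac{c|s''|^2}{1+|s'|^2}\Big\}\le C_K'(1+|s|^2)^{-K}.
\]
By Fourier inversion, $Z_n$ has densities $w_n$ that are uniformly Lipschitz and converge uniformly to $w$. The Lipschitz bound gives $w_n(z)^{d+1}\le CP(|Z_n|\ge|z|-C)$, where $d=\dim Z_n$. The moment bounds then give $w_n(z)\le C_q\la z\ra^{-q}$ for every $q$. This proves the weighted convergence.
\end{proof}

Corollary \ref{cor:exact} now gives the following.

\begin{cor}\label{cor:ou}
For every bounded subanalytic $g$, the sequence $g(\tes)$ is tame. Its moments are either all $O(n^{-\infty})$ or all of the form \eqref{mom}. Unless $n^bg(\tes)\to0$ in probability for every $b$, their convergence is decided by Theorem \ref{thm:crit}.
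\end{cor}

\medskip

Finally, we show that a finite critical order occurs in a very simple sparse system. Take dimension three and $B_0=I+E_{12}$, where $E_{12}$ is a matrix unit. This describes three coordinates with equal relaxation rates and a single interaction. Let $(B,C)$ range freely over a compact neighborhood of $(B_0,C_0)$, without penalty.

By Lidskii's perturbation theory \cite{MBO}, two eigenvalues of $\hat B_n$ converge to $1$ at rate $T^{1/4}$, and the third at rate $T^{1/2}$. Let $Y_n$ be the distance from $1$ to the nearest eigenvalue of $\hat B_n$.

\begin{cor}
The sequence $T^{1/2}Y_n$ converges in law to a non-zero limit, its critical order is $p_c=1$, and
\[
EY_n^p\sim C(p)\times
\begin{cases}
T^{-p/2}, & p<1,\\
T^{-1/2}\log T, & p=1,\\
T^{-(1+2p)/6}, & p>1 .
\end{cases}
\]
In particular, the mean squared error is of order $T^{-5/6}$.
\end{cor}

\begin{proof}
By Corollary \ref{cor:ou} it suffices to evaluate \eqref{ball}. Put $\epsilon=T^{-1/2}$ and $\Xi=(\hat B_n-B_0)/\epsilon$. For bounded $z$ and large $n$ we have $\Xi=-(T^{-1/2}S_1)(S_0/n)^{-1}$. By \eqref{lyap}, $S_0/n$ tends to $\Sigma$ in $C^1$ on bounded sets, as a function of $z$. So, up to constants, we may integrate over $\Xi$ in a large ball.

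The characteristic polynomial of $E_{12}+\epsilon\Xi$ is $y^3-c_1y^2+c_2y-c_3$, where
\[
c_1=O(\epsilon),\qquad c_2=-\epsilon x,\qquad
c_3=\epsilon^2(\Xi_{23}\Xi_{31}-\Xi_{21}\Xi_{33})+O(\epsilon^3).
\]
Here $x$ is $\Xi_{21}$ plus $\epsilon$ times a quadratic form in $\Xi$, and we use it as a coordinate in place of $\Xi_{21}$. The standard root bounds for the reversed polynomial give
\[
Y_n\asymp\min\big\{|c_3/c_2|,\ |c_3/c_1|^{1/2},\ |c_3|^{1/3}\big\}.
\]
Thus $Y_n\le C\min\{\epsilon/|x|,\epsilon^{2/3}\}$ on the ball. The reverse inequality, with another constant, holds on a fixed box where $|x|$ is small and $|\Xi_{23}\Xi_{31}|\ge1$. The integral is therefore of the order of $\int_0^1\min\{\epsilon/x,\epsilon^{2/3}\}^p\,dx$, which gives the three cases. The Paley--Zygmund inequality with moments of order less than one shows that Theorem \ref{thm:crit} applies.
\end{proof}

Sparse regularization can remove this effect. If a penalty recovers the zeros of $B_0$ with overwhelming probability, then on that event $\hat B_n$ is triangular. Its eigenvalues are then its diagonal entries, to which moment bounds of the type in \cite{MS,KY} apply.

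\appendix
\section{Edgeworth expansion and monomial charts}\label{app}

We state the three external results used in the paper, and derive from the last two the change of variables needed in Lemma \ref{lem:int}.

\begin{thm}[{\cite[Theorem 19.5]{BR}}; see also \cite{BC}]\label{thm:edge}
Let $U_1,U_2,\dots$ be i.i.d.\ in $\R^d$ with mean zero, identity covariance and all moments finite. Suppose that some convolution power of their law has a non-zero absolutely continuous component. Then there are polynomials $P_j$ such that, for every $J$, the law of $n^{-1/2}\sum_{i\le n}U_i$ is within $o(n^{-J/2})$ in total variation of
\[
\phi(z)\Big\{1+\sum_{j=1}^Jn^{-j/2}P_j(z)\Big\}dz,
\]
where $\phi$ is the standard normal density.
\end{thm}

\begin{thm}[{\cite[Theorem 1.1]{BP}}]\label{thm:BP}
Let $\mathcal X$ be a compact subanalytic set of dimension $l$. There are a compact analytic manifold $\mathcal X'$ of pure dimension $l$, an analytic map $\pi:\mathcal X'\to\mathcal X$, and a smooth open subanalytic set $\mathcal U\subset\mathcal X$ with $\dim(\mathcal X\setminus\mathcal U)<l$, with the following properties. The set $\pi^{-1}(\mathcal X\setminus\mathcal U)$ is a simple normal crossings hypersurface. Over each connected component of $\mathcal U$, the map $\pi$ is a trivial covering with finitely many sheets.
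\end{thm}

\begin{thm}[\cite{Hir,BM}]\label{thm:Hir}
On a compact analytic manifold, consider finitely many analytic functions, analytic forms of top degree, and simple normal crossings hypersurfaces. Suppose that no function or form vanishes identically on a component. Then there is an analytic map from a compact analytic manifold, which is an isomorphism outside their zero sets, with the following property. Near each point, in suitable coordinates, the pull-backs of all the functions, forms and local equations are monomials times non-vanishing factors.
\end{thm}

Put $\rho=\la z\ra^{-1}$ and $y=\rho z$. For a non-zero $a\in\mathbb Z_{\ge0}^{d+1}$, let $\tau_t$ be the measure on $\{u\in(0,\infty)^{d+1}:u^a=t\}$ defined by $d\tau_t\,dt/t=du/(u_1\cdots u_{d+1})$. A \emph{unit} is a positive analytic function.

\begin{lem}\label{lem:chart}
Let $G:(0,1)\times\R^d\to[0,1]$ be subanalytic. There are finitely many charts, indexed by $\nu$, each consisting of:
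\begin{itemize}
\item analytic functions $y,\rho,G_\nu$ on an open cube about $0\in\R^{d+1}$, with $|y|^2+\rho^2=1$;
\item vectors $a,b,e\in\mathbb Z_{\ge0}^{d+1}$ with $a\ne0$, such that $G_\nu=u^b\times\text{unit}$ and $\rho=u^e\times\text{unit}$;
\item a vector $c\in\mathbb Z^{d+1}$ with $c_i\ge1$ whenever $a_i=e_i=0$;
\item a smooth function $\varphi\ge0$, compactly supported in the cube, with $\varphi(0)>0$.
\end{itemize}
For all small $t$ and all Borel functions $f\ge0$, they satisfy
\[
\int_{G(t,z)>0}f\big(z,G(t,z)\big)\,dz=\sum_\nu\int_{u^a=t}f\big(y(u)/\rho(u),G_\nu(u)\big)\,u^c\varphi(u)\,d\tau_t(u).
\]
\end{lem}

\begin{proof}
Let $\mathcal S=\{(t,y,\rho,G(t,z)):G(t,z)>0\}$, and let $\mathcal X$ be its closure. It is compact and subanalytic, and $\dim(\mathcal X\setminus\mathcal S)\le d$. A subanalytic set of dimension at most $d$ in the $(t,z)$-space has Lebesgue-null $t$-sections for all but finitely many $t$. So we may assume $\dim\mathcal X=d+1$ and neglect such sets.

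Apply Theorem \ref{thm:BP} to $\mathcal X$. The form $\omega=\rho^{d+1}dt\wedge dz_1\wedge\dots\wedge dz_d$ is polynomial in $(t,y,\rho)$. The functions $t,\rho,G$ are positive on $\mathcal S$, and $(t,z)$ is injective there. Hence none of $t,\rho,G,\omega$ vanishes identically on a component of $\mathcal X'$. Apply Theorem \ref{thm:Hir} to them and to the hypersurface $\pi^{-1}(\mathcal X\setminus\mathcal U)$.

At each point of the resulting manifold choose a centered coordinate cube in which all these objects are monomial. If $t$ vanishes at the center, absorb its non-vanishing factor into one coordinate, so that $t=|u^a|$. By compactness, finitely many cubes carry a smooth partition of unity whose members are positive at the respective centers. Cubes in which $t$ does not vanish play no role for small $t$.

Split each remaining cube into its open orthants, and reflect each to the positive one. The coordinate hyperplanes meet each level set $\{t=\text{const}>0\}$ in a null set. Each orthant is connected and lies over a single component of $\mathcal U$. Dividing its weight by the number of sheets over that component counts almost every point of $\mathcal S$ exactly once.

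If $\omega$ has exponent vector $j\in\mathbb Z_{\ge0}^{d+1}$, then
\[
|dt\wedge dz|=t\,u^c\times\text{unit}\times\frac{du}{u_1\cdots u_{d+1}},\qquad c_i=j_i-(d+1)e_i-a_i+1 .
\]
In particular $c_i\ge1$ when $a_i=e_i=0$. On each level set this reads $dz=u^c\times\text{unit}\times d\tau_t$. The change of variables formula now gives the claim, with the unit absorbed in $\varphi$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Vol.~II}. Birkh\"auser, 1988.
\bibitem{Ati} M.~F. Atiyah. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.} 23 (1970), 145--150.
\bibitem{BC} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22 (2016), 2442--2485.
\bibitem{Ber} M.~V. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. \emph{J. Phys. A} 10 (1977), 2061--2081.
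\bibitem{BG} R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6 (1978), 434--451.
\bibitem{BR} R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{BM} E.~Bierstone and P.~D. Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. \emph{Invent. Math.} 128 (1997), 207--302.
\bibitem{BP} E.~Bierstone and A.~Parusi\'nski. Global smoothing of a subanalytic set. \emph{Duke Math. J.} 167 (2018), 3115--3128.
\bibitem{CI} N.~H. Chan and C.-K. Ing. Uniform moment bounds of Fisher's information with applications to time series. \emph{Ann. Statist.} 39 (2011), 1526--1550.
\bibitem{CLR} G.~Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44 (2000), 884--888.
\bibitem{DH} P.~Dovonon and A.~R. Hall. The asymptotic properties of GMM and indirect inference under second-order identification. \emph{J. Econometrics} 205 (2018), 76--111.
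\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{Drt} M.~Drton. Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37 (2009), 979--1012.
\bibitem{Hir} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. \emph{Ann. of Math.} 79 (1964), 109--326.
\bibitem{HN} N.~Ho and X.~Nguyen. Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655.
\bibitem{HLN} Y.~Hu, F.~Lu and D.~Nualart. Convergence of densities of some functionals of Gaussian processes. \emph{J. Funct. Anal.} 266 (2014), 814--875.
\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Kes} M.~Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24 (1997), 211--229.
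\bibitem{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18 (1990), 191--219.
\bibitem{KY} Y.~Kinoshita and N.~Yoshida. Penalized quasi likelihood estimation for variable selection. arXiv:1910.12871.
\bibitem{MS} H.~Masuda and Y.~Shimizu. Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. \emph{Math. Methods Statist.} 26 (2017), 81--110.
\bibitem{MBO} J.~Moro, J.~V. Burke and M.~L. Overton. On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure. \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 793--817.
\bibitem{Nis} Y.~Nishiyama. Moment convergence of $M$-estimators. \emph{Statist. Neerlandica} 64 (2010), 505--507.
\bibitem{Rad} P.~Radchenko. Mixed-rates asymptotics. \emph{Ann. Statist.} 36 (2008), 287--309.
\bibitem{RCBR} A.~Rotnitzky, D.~R. Cox, M.~Bottai and J.~Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6 (2000), 243--284.
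\bibitem{USMN} Y.~Umezu, Y.~Shimizu, H.~Masuda and Y.~Ninomiya. AIC for the non-concave penalized likelihood method. \emph{Ann. Inst. Statist. Math.} 71 (2019), 247--274.
\bibitem{Wat} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{YY} J.~Yoshida and N.~Yoshida. Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. arXiv:2211.13871.
\bibitem{Yos} N.~Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63 (2011), 431--479.
\end{thebibliography}

\end{document}
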